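# The Capacity of Multi-Pass Rewriting for Binary Cells and Cells with a Hidden Error Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller can program a memory in passes, reading the whole array before each pass and choosing all the next stimuli jointly. We give a single-letter upper bound on the rate of every such controller, assuming that its reads are noiseless. The bound is tight in two cases. For every binary cell without hidden state, and any number of passes, iterated Gelfand-Pinsker coding achieves capacity. Here writes may depend on the previous value, and the final read may be noisy. We also find the capacity of an initially blank $q$-level cell with additive noise whose error probability is hidden and bounded by a constant below $1/q$. That formula holds when the number of passes is large, and for every number of passes under an explicit condition. Finally, a polynomial method gives an upper bound for analog cells with hidden state in which each write replaces the old value.

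## I. Introduction

Writing to a nonvolatile memory is noisy, so controllers read back what they wrote and try again. Venkataramanan, Tatikonda, Lastras-Montaño and Franceschini [1] studied this process when each cell has a hidden state. They proved lower bounds on capacity and asked for an upper bound covering all adaptive strategies. They also proposed extensions to finite alphabets, writes that depend on the previous value, and read noise.

Their general scheme inspects the entire array once and then applies Gelfand-Pinsker coding [2]. A controller could do this after every write, or use its observations in some quite different way. We ask what the best such controller achieves.

The array has $n$ independent cells and is programmed in $r$ passes. A cell has an initial content $Y_0$ and an independent hidden state $S$, which stays fixed. In pass $t$ it receives a stimulus $X_t$ at cost $b_t(X_t)\ge0$, and its content changes according to $P_t(y_t|y_{t-1},x_t,s)$. Leaving a cell alone, when permitted, is one of the stimuli. The decoder sees $Z$, the output of a memoryless read channel with input $Y_r$. The alphabets of $X_t,Y_t,Z$ are finite except in Section V.

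A code consists of:

- A controller, which chooses $\mathbf X_t$ as any function of the message and $\mathbf Y_0,\dots,\mathbf Y_{t-1}$.
- A decoder, which maps $\mathbf Z$ to a message.

Let $C_r(\kappa)$ be the capacity with vanishing average error probability and expected cost at most $\kappa$ per cell. We take $\kappa>\sum_t\min_x b_t(x)$, and write $C_r$ when there is no cost constraint.

If each cell's stimuli depend only on the message and that cell's history, the problem reduces to a memoryless channel whose inputs are strategies [3]–[5]. For controllers that see the whole array, Weissman [6] solved the case of two passes from a blank array. Variants appear in [7], [8]. His converse does not iterate in any evident way. Its auxiliary variable contains final outputs of other cells, which depend on later passes and so cannot define a codeword for an earlier one. We know of no matching converse for a general class of cells with three or more passes.

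The contributions are as follows.

1. Section II gives an upper bound for all controllers and any number of passes. It requires only inequalities about one cell.
2. Section III shows that the bound is tight for every binary cell without hidden state.
3. Section IV uses it to find the exact capacity of an additive noise cell with a hidden error rate, under the conditions of Theorem 3.
4. Section V gives a separate bound for analog cells, including the uniform and peak-limited Gaussian channels of [1]. Their exact capacities remain open.

*Notation*: Logarithms are natural, $h$ is the binary entropy, and bold letters denote arrays. For a function $f$ on the contents of a cell, $f_{(1)}\ge f_{(2)}$ are its two largest values, counted with multiplicity.

## II. Upper Bound on the Rewrite Capacity

We describe a cell by a controlled Markov chain $A_0,\dots,A_r$ that the controller observes. Without hidden state, $A_t=Y_t$. With hidden state, $A_t$ lists the cell's stimuli and contents so far, and its transition law is averaged over the posterior of $S$. The likelihood of the array's history factors over cells, so the cells move independently given that history and the stimuli. We regard the final read as step $r+1$, with $A_{r+1}=Z$ and a single stimulus of cost zero.

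For $\lambda\ge0$ and a positive function $f$, define

$$
(T_tf)(a)=\max_x\exp\big\{\mathbb E[\log f(A_t)\mid A_{t-1}=a,X_t=x]-\lambda b_t(x)\big\}. \tag{1}
$$

The operator $T_t$ is monotone and positively homogeneous. We measure functions by *max-norms*, which are finite functionals of the form

$$
N(f)=\int\max_a g(a)f(a)\,\mu(dg),
$$

where $\mu$ is a finite measure on nonnegative functions $g$. In particular, any nonnegative combination of maxima of $f$ over subsets is a max-norm.

We begin with an example of the single-cell inequalities that will be needed.

### A. A magnetic cell

Let $Y_0$ be a uniform bit and $Z=Y_r$. In each pass the controller may pulse the cell. A pulse flips the content with probability $1-\delta$, where $0<\delta<1$.

**Proposition 1.** For this cell,
$$C_r=\max_{0\le\epsilon\le1/2}\,[h(\epsilon)-h(\epsilon\delta^r)].$$

*Proof.* Use Gelfand-Pinsker coding with a target bit $U$ that differs from $Y_0$ with probability $\epsilon$. Pulse each cell while it differs from its target. This achieves $I(U;Y_r)-I(U;Y_0)=h(\epsilon)-h(\epsilon\delta^r)$.

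For the converse, let $\epsilon_0$ be a maximizer, which is interior. Put $\epsilon_t=\epsilon_0\delta^t$ and $\psi(\epsilon)=\epsilon\log\frac{1-\epsilon}{\epsilon}$. Stationarity gives $\psi(\epsilon_0)=\psi(\epsilon_r)=:D$. Set

$$N_t(f)=(1-\epsilon_t)f_{(1)}+\epsilon_te^{D/\epsilon_t}f_{(2)}.$$

Since $\psi$ is concave, $\psi(\epsilon_t)\ge D$, so the second coefficient is at most the first. Thus $N_t$ is a nonnegative combination of $\max f$ and $\sum f$. The coefficients are equal at $t=0$ and $t=r$.

With $\lambda=0$, the operator keeps $f_{(1)}$ and replaces $f_{(2)}$ by $f_{(1)}^{1-\delta}f_{(2)}^\delta$. The AM-GM inequality gives

$$e^{D/\epsilon_{t-1}}f_{(1)}^{1-\delta}f_{(2)}^\delta\le(1-\delta)f_{(1)}+\delta e^{D/\epsilon_t}f_{(2)}.$$

Hence $N_{t-1}(T_tf)\le N_t(f)$. Apply Theorem 1 below with $N_{r+1}=N_r$ and $K=-\log(2-2\epsilon_0)$. It bounds $C_r$ by $\log\frac{1-\epsilon_r}{1-\epsilon_0}$. This equals $h(\epsilon_0)-h(\epsilon_r)$, because $h(\epsilon)=\psi(\epsilon)-\log(1-\epsilon)$. ∎

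### B. Upper bound for general cells

**Theorem 1.** Consider any finite controlled chain as above, and let $\lambda\ge0$. Let $N_0,\dots,N_{r+1}$ be max-norms, with $N_{r+1}(f)=\sum_zw(z)f(z)$ for positive weights $w$. Suppose that, for all positive $f$,

$$\mathbb E\log f(A_0)\le K+\log N_0(f), \tag{2}$$

$$N_{t-1}(T_tf)\le N_t(f),\qquad 1\le t\le r+1. \tag{3}$$

Then, even for randomized controllers,

$$C_r(\kappa)\le K+\log\sum_zw(z)+\lambda\kappa .$$

*Proof.* Regard the drawing of $A_0$ as step $0$, starting from a one-point set with max-norm $N_{-1}(c)=e^{-K}c$. Then (2) is the case $t=0$ of (3).

*One cell.* Assign to each cell $i$ a max-norm, with measure $\mu_i$. For a positive function $F$ on the array, let

$$\|F\|=\int\max_{\mathbf a}F(\mathbf a)\prod_{i=1}^ng_i(a_i)\;\mu_1(dg_1)\cdots\mu_n(dg_n).$$

Let $T_t^{[i]}$ apply $T_t$ in coordinate $i$. We claim that $\|F\|$ does not increase when $F$ is replaced by $T_t^{[i]}F$ and the norm of cell $i$ is changed from $N_t$ to $N_{t-1}$.

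Fix $g_j$ for $j\ne i$, and put

$$f(a_i)=\max_{(a_j)_{j\ne i}}F(\mathbf a)\prod_{j\ne i}g_j(a_j).$$

This function is positive unless some $g_j$ vanishes identically, and that case contributes nothing. For each value of the other coordinates, $F\prod_{j\ne i}g_j\le f$. Monotonicity and homogeneity therefore give

$$\max_{(a_j)_{j\ne i}}(T_t^{[i]}F)(\mathbf a)\prod_{j\ne i}g_j(a_j)\le(T_tf)(a_i).$$

Apply $N_{t-1}$, use (3), and integrate over the $g_j$. This proves the claim.

*One pass.* Let $\mathbf T_t$ be the operator (1) for the whole array, with a maximum over all stimulus vectors. Then

$$\mathbf T_tF\le T_t^{[1]}\cdots T_t^{[n]}F,$$

because each maximum on the right is at least its value at the corresponding coordinate of the maximizing vector on the left. Write $\|\cdot\|_t$ when every cell has norm $N_t$. Applying the claim $n$ times gives $\|\mathbf T_tF\|_{t-1}\le\|F\|_t$.

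*All passes.* Fix a message $m$, and let $B$ be the total cost. Backward induction shows that, for any controller,

$$
\begin{aligned}
\mathbb E[\log F(\mathbf Z)-\lambda B\mid m]
&\le\log(\mathbf T_0\cdots\mathbf T_{r+1}F)\\
&\le nK+\log\sum_{\mathbf z}F(\mathbf z)\prod_iw(z_i).
\end{aligned}
$$

Let $Q=w/\sum w$, and let $F$ decrease to $P_{\mathbf Z|m}/Q^n$. We obtain

$$D(P_{\mathbf Z|m}\|Q^n)\le nK+n\log\sum w+\lambda\,\mathbb E[B\mid m].$$

The average of the left side over messages is at least $I(M;\mathbf Z)$. Fano's inequality completes the proof. ∎

*Remark*: Max-norms are known in extreme value theory as D-norms, or support functions of max-zonoids [9], [10]. Their product is analogous to the products with coverage functions in [11]. Expressing entropy bounds as functional inequalities is also standard [12]. The point here is that this product of norms is compatible with adaptive control.

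## III. Binary Cells

Consider joint distributions with finite auxiliary variables $U^r=(U_1,\dots,U_r)$ of the following form. In pass $t$, the variable $U_t$ is drawn given $(U^{t-1},A_{t-1})$, the stimulus is a function of $(U^t,A_{t-1})$, and the cell then moves by its own law. Define

$$
R_r(\kappa)=\sup\Big[I(U^r;Z)-\sum_{t=1}^rI(U_t;A_{t-1}\mid U^{t-1})\Big], \tag{4}
$$

where the supremum is over such distributions with expected cost at most $\kappa$.

**Proposition 2.** For every finite cell, with or without hidden state, $C_r(\kappa)\ge R_r(\kappa)$.

This is the direct iteration of the schemes in [2], [6], and is proved in the Appendix. For binary cells nothing better is possible.

**Theorem 2.** Suppose the cell has two possible contents and no hidden state. Then
$$C_r(\kappa)=R_r(\kappa)$$
for every $r$, initial distribution, sequence of write laws, cost function and read channel. In (4) it suffices to take $|\mathcal U_1|\le3(|\mathcal Z|+2)$ and $|\mathcal U_t|\le3$ for $t\ge2$.

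The proof uses a known property of the plane [9], which we include for completeness.

**Lemma 1.** Every monotone, convex, positively homogeneous function $N:[0,\infty)^2\to[0,\infty)$ is a max-norm.

*Proof.* The function $\phi(x)=N(1,x)$ is convex, with slopes in $[0,N(0,1)]$. Also $\phi(x)\ge xN(0,1)\ge x\phi'(x)$. Let $\nu$ be its second derivative, a finite measure on $(0,\infty)$. Integration by parts gives

$$\alpha:=\phi(0)-\int s\,\nu(ds)=\lim_{x\to\infty}[\phi(x)-x\phi'(x)]\ge0.$$

Substituting $(x-s)^+=\max(s,x)-s$ in Taylor's formula yields

$$N(f_0,f_1)=\alpha f_0+\phi'(0+)f_1+\int\max(sf_0,f_1)\,\nu(ds).\qquad∎$$

*Proof of Theorem 2.* Fix $\lambda\ge0$ and a positive distribution $Q$ on $\mathcal Z$.

*The norms.* Define bounded convex sets of positive functions by

$$\mathcal H_{r+1}=\Big\{f>0:\sum_zQ(z)f(z)\le1\Big\},\qquad \mathcal H_{t-1}=\operatorname{conv}(T_t\mathcal H_t).$$

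Let
$$N_t(f)=\inf\{c>0:f\le cf'\text{ for some }f'\in\mathcal H_t\}.$$
Then $N_{r+1}(f)=\sum Qf$, and $N_0,\dots,N_r$ are max-norms by Lemma 1. Condition (3) follows from monotonicity and homogeneity. Condition (2) holds with $K=\sup_{f\in\mathcal H_0}\mathbb E\log f(Y_0)$. Thus $C_r(\kappa)\le K+\lambda\kappa$.

*The auxiliary variables.* Take $f_\emptyset\in\mathcal H_0$. By Carathéodory's theorem we can write, recursively for $1\le t\le r$,

$$f_{u^{t-1}}=\sum_{u_t=1}^3p(u_t|u^{t-1})\,T_tf_{u^t},\qquad f_{u^t}\in\mathcal H_t,$$

with probability vectors $p$. Define

$$P(u_t|u^{t-1},y)=p(u_t|u^{t-1})\,\frac{(T_tf_{u^t})(y)}{f_{u^{t-1}}(y)},$$

and let $X_t$ attain the maximum in $(T_tf_{U^t})(Y_{t-1})$. Under the resulting joint distribution,

$$
\begin{aligned}
\mathbb E\log f_{U^{t-1}}(Y_{t-1})
&=\mathbb E\log(T_tf_{U^t})(Y_{t-1})-\mathbb E\log\frac{P(U_t|U^{t-1},Y_{t-1})}{p(U_t|U^{t-1})}\\
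&\le\mathbb E\log f_{U^t}(Y_t)-\lambda\,\mathbb Eb_t(X_t)-I(U_t;Y_{t-1}|U^{t-1}).
\end{aligned}
$$

The operator $T_{r+1}$ takes weighted geometric means, so it is concave. Each $f_{u^r}$ is therefore at most $T_{r+1}f'$ for some $f'\in\mathcal H_{r+1}$. Hence

$$\mathbb E[\log f_{u^r}(Y_r)\mid u^r]\le\mathbb E[\log f'(Z)\mid u^r]\le D(P_{Z|u^r}\|Q).$$

To each joint distribution with ternary auxiliaries, attach the point $(P_Z,v,c)$, where $c$ is the expected cost and

$$v=-H(Z|U^r)-\sum_tI(U_t;Y_{t-1}|U^{t-1}).$$

Let $\mathcal K$ be the convex hull of these points, which is compact. Summing the preceding inequalities gives

$$C_r(\kappa)\le\max_{\mathcal K}\Big[v-\sum_zP_Z(z)\log Q(z)+\lambda(\kappa-c)\Big].$$

*Optimizing the bound.* The bracket is continuous, affine on the compact convex set $\mathcal K$, and convex in $(Q,\lambda)$. Sion's minimax theorem lets us take the infimum over $(Q,\lambda)$ inside the maximum. Thus

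$$C_r(\kappa)\le\max\{v+H(P_Z):(P_Z,v,c)\in\mathcal K,\ c\le\kappa\}.$$

A point of $\mathcal K$ is a mixture of at most $|\mathcal Z|+2$ of the original points. Include the mixture index, independent of $Y_0$, in $U_1$. Then $v+H(P_Z)$ is the expression in (4). ∎

*Remark*: Theorem 2 fails for larger alphabets, already with three passes. Let the cells be of two equally likely kinds, with the kind always visible and with values in $\mathbb Z_3$.

- A cell of the first kind starts at a uniform value. A pulse, allowed only in pass 2, moves it to one of the other two values at random.
- A cell of the second kind receives a value $x$ in pass 1. With probability $1/2$ it locks at $x$. Otherwise it is set in pass 3 to any chosen value other than $x$.

The decoder sees the kinds and the final values. Pair cells of different kinds. To store $m\in\mathbb Z_3$, take $x$ to be the first cell's value plus $m$. If the second cell does not lock, pulse the first and set the second to the new value plus $m$. This achieves $\frac12\log3$ per cell.

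Expression (4) is unchanged by conditioning on the kind, so it is at most the average of the two separate capacities. For the first kind, AM-GM gives $\sum T_2f\le\frac32\sum f$, so Theorem 1 bounds the capacity by $\log\frac32$. For the second, the message and final values reveal which cells locked, giving the same bound. Hence $R_3\le\log\frac32<\frac12\log3\le C_3$.

## IV. Additive Noise Channel with Hidden State

Now let the content lie in $\mathbb Z_q$. Writing $X$ stores

$$Y=X+W\pmod q,\qquad \Pr(W\ne0\mid S)=S.$$

Given that it is nonzero, $W$ has a fixed distribution $\pi$. The error probability $S$ is hidden, and different writes have independent noise given $S$. The array starts blank, and every cell is written in the first pass. In later passes a cell may be written or left alone. The final read is noiseless.

**Theorem 3.** Suppose $S\le\delta<1/q$ almost surely and $\mathbb ES>0$. Let $\epsilon_t=\mathbb ES^t$. Then

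$$C_r=\log q-h(\epsilon_r)-\epsilon_rH(\pi) \tag{5}$$

for all sufficiently large $r$. Formula (5) holds for every $r$ if

$$2\delta\log\frac{q-1}{\mathbb ES}\le\log\frac{1-\delta}{(q-1)\delta}. \tag{6}$$

For example, with $q=2$, condition (6) covers every distribution on $[0,0.1]$ with mean at least $2\times10^{-5}$.

*Proof.* Rewrite each cell until it is correct or the passes run out. The result is an additive channel with error probability $\epsilon_r$ and error law $\pi$, whose capacity is (5). This also settles $r=1$. For the converse, let $r\ge2$ and put

$$\Lambda=\log\frac{1-\epsilon_r}{\epsilon_r}+H(\pi),\qquad D=\epsilon_r\Lambda .$$

We first prove (5) assuming

$$\frac D{\epsilon_t}\le\log\frac{1-\delta^t}{(q-1)\delta^t},\qquad1\le t<r. \tag{7}$$

*Removing the hidden state.* Generate the noise as follows. In every pass the cell is *susceptible* with probability $S/\delta$, independently given $S$. A write errs with probability $\delta$ if the cell is susceptible, and is exact otherwise.

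Define a stronger cell that enters a visible state $\star$ in the first pass $t<r$ in which it is not susceptible. It remains there until pass $r$, when it stores any value the controller chooses. This cell can simulate the original one. On seeing $\star$, the controller privately draws $S$ from its conditional distribution, simulates the remaining writes, and stores the simulated result. It therefore suffices to bound the capacity of the stronger cell.

Let $s_t=\epsilon_t/\delta^t$ and $\sigma_t=s_t/s_{t-1}$. The stronger cell is a Markov chain on $\mathbb Z_q\cup\{\star\}$. In pass $t<r$, a cell outside $\star$ stays outside with probability $\sigma_t$, and a write then errs with probability $\delta$. In pass $r$, a write on a cell outside $\star$ errs with probability $\bar\delta=\epsilon_r/\epsilon_{r-1}\le\delta$.

*The norms.* Take $\lambda=0$. For $1\le t<r$, put $\gamma_t=\epsilon_te^{D/\epsilon_t}$ and

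$$N_t(f)=(1-s_t)f(\star)+(s_t-\epsilon_t)f_{(1)}+\gamma_tf_{(2)},$$

where $f_{(1)},f_{(2)}$ refer to $\mathbb Z_q$. Condition (7) says that $s_t-\epsilon_t\ge(q-1)\gamma_t$. Thus $N_t$ is a max-norm, because

$$\sum_y\max_{y'\ne y}f(y')=(q-1)f_{(1)}+f_{(2)}.$$

On the blank state let $N_0(c)=e^Dc$. Finally, let $N_r(f)=N_{r+1}(f)=(1-\epsilon_r)\sum_yf(y)$.

*Passes before the last.* Write $\sigma=\sigma_t$, and fix a value $y^*\in\mathbb Z_q$ at which $f$ is largest. A write on a susceptible cell reaches $y^*$ with probability at most $1-\delta$. Therefore

$$(T_tf)_{(1)}\le f(\star)^{1-\sigma}f_{(1)}^\sigma,\qquad (T_tf)_{(2)}\le f(\star)^{1-\sigma}f_{(1)}^{\sigma(1-\delta)}f_{(2)}^{\sigma\delta}.$$

Since $\sigma\delta=\epsilon_t/\epsilon_{t-1}$, AM-GM gives

$$
\begin{aligned}
(T_tf)_{(1)}&\le(1-\sigma)f(\star)+\sigma f_{(1)},\\
e^{D/\epsilon_{t-1}}(T_tf)_{(2)}&\le(1-\sigma)f(\star)+\sigma(1-\delta)f_{(1)}+\sigma\delta e^{D/\epsilon_t}f_{(2)}.
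\end{aligned}
$$

Multiply these by $s_{t-1}-\epsilon_{t-1}$ and $\epsilon_{t-1}$ respectively, and add $(1-s_{t-1})f(\star)$. The result is (3). For $t=1$, the second inequality holds for the value of $T_1f$ at the blank state, and is itself (3).

*The last pass.* Here $(T_rf)(\star)=(T_rf)_{(1)}=f_{(1)}$. Let $G$ be the largest geometric mean of $f$ produced by a write outside $\star$. Then

$$N_{r-1}(T_rf)\le(1-\epsilon_{r-1})f_{(1)}+\gamma_{r-1}\max(f_{(2)},G).$$

If the maximum is $f_{(2)}$, then (3) follows from $\gamma_{r-1}\le1-\epsilon_{r-1}\le1-\epsilon_r$.

To bound $G$, exchange the probabilities of the written value and $y^*$. This cannot decrease the geometric mean, since $\bar\delta<1/2$. The value $y^*$ then has probability $1-\bar\delta$, and distinct values $y_w\ne y^*$ have probabilities $\bar\delta\pi(w)$. With $w$ ranging over the support of $\pi$,

$$
\begin{aligned}
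\gamma_{r-1}G&\le\epsilon_{r-1}f_{(1)}^{1-\bar\delta}\prod_w\left(\frac{(1-\epsilon_r)f(y_w)}{\epsilon_r\pi(w)}\right)^{\bar\delta\pi(w)}\\
&\le(\epsilon_{r-1}-\epsilon_r)f_{(1)}+(1-\epsilon_r)\sum_{y\ne y^*}f(y).
\end{aligned}
$$

This again gives (3). Theorem 1 with $K=-D$ now bounds $C_r$ by $\log(q(1-\epsilon_r))-D$, which is (5).

*Checking (7).* Let $c>0$ be the right side of (6). The left side of (7) is at most $\delta^{r-t}\Lambda$, and its right side is at least

$$c+(t-1)\log(1/\delta)\ge tc.$$

Jensen's inequality gives $\Lambda\le r\log\frac{q-1}{\mathbb ES}$. Also, with $k=r-t\ge1$, we have $r\delta^k\le t(1+k)\delta^k\le2\delta t$. Hence (6) implies (7).

For large $r$, take $\delta$ to be the essential supremum of $S$. Then $\Lambda=(1+o(1))r\log(1/\delta)$. For $t\ge3r/4$, (7) follows from $\delta<1/2$. For $t<3r/4$, its left side is $O(r\delta^{r/4})$, which is eventually below $c$. ∎

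*Remarks*:

1. Under these hypotheses, neither estimating the state nor adapting across cells improves on simple retrying. The same capacity holds under any bound $\kappa\ge\sum_{t=0}^{r-1}\epsilon_t$ on the average number of writes.
2. Some condition is needed for fixed $r$. Let $q=r=2$, with $S=\delta$ with probability $p$ and $S=0$ otherwise. Write a uniform bit $U_1$. Take $U_2=Y_1$ if the write failed, and otherwise take $U_2\ne Y_1$ with probability $\delta/2$. Rewrite only when $U_2\ne Y_1$. Proposition 2 gives the rate $\log2-h(p\delta^2/2)-O(p)$, which exceeds (5) for small $p$.

## V. Analog Channels with Hidden State

We return to the model of [1]. A write replaces the content by a sample from a density $p(y|x,s)\le\bar p(y|s)$. Put $\Gamma(s)=\int\bar p(y|s)\,dy$, and assume $\mathbb E\log\Gamma(S)<\infty$. For uniform noise of width $a$ with $X\in[0,1]$, we can take $\Gamma=(1+a)/a$. For Gaussian noise of variance $N$ with $|X|\le A$, we can take $\Gamma=1+2A/\sqrt{2\pi N}$.

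The array starts blank, and every cell is written in the first pass. Any number of passes may follow, and all reads are noiseless. Let $C(\kappa)$ be the capacity with at most $\kappa$ writes per cell on average.

**Theorem 4.** In this model, for all $\kappa\ge1$ and $\lambda>0$,

$$C(\kappa)\le\mathbb E\log\Gamma(S)+\log\Big(1+\frac{e^{-\lambda}}\lambda\Big)+\lambda(\kappa-1).$$

The proof combines the polynomial argument for line percolation [13] with the method of multiplicities [14].

*Proof. Quantization.* Fix the message, the states $\mathbf s$, and a power of two $k$. Label the content $y$ of cell $i$ by $\lfloor k\int_{-\infty}^y\bar p(u|s_i)\,du\rfloor$. There are at most $k\Gamma(s_i)+1$ labels, and a write produces each with probability at most $1/k$.

Let $\mathbf J_1$ and $\mathbf J$ be the labels after the first and last passes. Let $\tau$ count the writes after the first pass. With $\zeta=1+e^{-\lambda}/\lambda$, we will show that

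$$H(\mathbf J)\ge n\log(k/\zeta)-\lambda\mathbb E\tau. \tag{8}$$

Averaging (8) over messages gives

$$I(M;\mathbf J\mid\mathbf s)\le\sum_i\log(\Gamma(s_i)+1/k)+n\log\zeta+\lambda\mathbb E[\tau\mid\mathbf s].$$

As $k\to\infty$, the labels determine the contents almost surely, so the left side tends to $I(M;\mathbf Y\mid\mathbf s)$. The theorem then follows from $I(M;\mathbf Y)\le I(M;\mathbf Y|\mathbf S)$ and Fano's inequality.

*A potential.* Fix an integer $d\ge1$. Let $\omega(j)=0$ for $j<d$ and $\omega(j)=j/d$ otherwise. For a nonzero real polynomial $G$ of degree less than $kd$ in each of $n$ variables, define

$$V(\mathbf j)=\min\Big\{\sum_i\omega(\alpha_i):\partial^{\boldsymbol\alpha}G(\mathbf j)\ne0\Big\}.$$

Then $0\le V\le nk$. We claim that one write increases $V$ by at most one in expectation.

Suppose cell $i$ is written, and take a minimizing $\boldsymbol\alpha$ at the current labels. Apply its derivatives in the coordinates other than $i$, and fix those coordinates. This leaves a nonzero univariate polynomial of degree less than $kd$. If the new label is a root of multiplicity $\ell\ge0$, then $V$ increases by at most $\ell/d$. The multiplicities sum to less than $kd$, and each label has probability at most $1/k$. This proves the claim.

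Performing the writes of each pass one at a time and using optional stopping, we obtain

$$\mathbb EV(\mathbf J)\le\mathbb EV(\mathbf J_1)+\mathbb E\tau. \tag{9}$$

*Choosing the polynomial.* Let $\nu$ be the distribution of $\mathbf J$, fix $\eta\in(0,1)$, and put $\zeta_d=d^{-1}\sum_{j\ge0}e^{-\lambda\omega(j)}$. For $\nu(\mathbf j)>0$, define $v(\mathbf j)$ by

$$e^{\lambda v(\mathbf j)}=\eta\,\nu(\mathbf j)(k/\zeta_d)^n.$$

Requiring $V(\mathbf j)\ge v(\mathbf j)$ imposes at most $e^{\lambda v(\mathbf j)}(d\zeta_d)^n$ linear equations on $G$. All these requirements together define a subspace $\mathcal G$ of codimension at most $\eta(kd)^n$, in a space of dimension $(kd)^n$.

Call $\mathbf j$ *bad* if $\partial^{\boldsymbol\alpha}G(\mathbf j)=0$ for every $G\in\mathcal G$ and every $\boldsymbol\alpha\in\{0,\dots,d-1\}^n$. On a product of $n$ sets of size $k$, these derivative evaluations are linearly independent by Hermite interpolation. At most a fraction $\eta$ of such a grid is therefore bad.

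The coordinates of $\mathbf J_1$ are independent, with atoms at most $1/k$. Its distribution is thus a mixture of uniform distributions on such grids. A generic $G\in\mathcal G$ has $V=0$ at every label vector that is not bad, so $\mathbb EV(\mathbf J_1)\le\eta nk$. Now (9) gives

$$H(\mathbf J)\ge n\log(k/\zeta_d)-\lambda\mathbb E\tau+\log\eta-\lambda\eta nk.$$

Apply this to $L$ independent copies of the array and divide by $L$. Let $L\to\infty$, then $\eta\to0$, and then $d\to\infty$. Since $\zeta_d\to\zeta$, we obtain (8). ∎

**Corollary 1.** For the uniform noise channel without state and with $1/a$ an integer, as $\rho\downarrow0$,

$$C(1+\rho)=\log\frac{1+a}a+\rho\log\frac1\rho-\rho\log\log\frac1\rho+O(\rho).$$

*Proof.* For the upper bound, take $\lambda=\log(1/\rho)-\log\log(1/\rho)$ in Theorem 4.

For the lower bound, store $\log\frac{1+a}a$ nats in the choice among disjoint noise windows. Divide each window into $k=\lceil\log(1/\rho)\rceil$ equal bins. After the first pass, use Gelfand-Pinsker coding to select a forbidden bin. It is the current bin with probability $\theta=\rho(1-1/k)$, and is otherwise uniform among the rest. Rewrite within the window until the content is outside the forbidden bin. This costs $\rho$ writes on average and adds the rate $h(\theta)-\theta\log(k-1)$, which has the stated expansion. ∎

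By comparison, cell-by-cell strategies gain only $\log(1+\rho)$ on this channel [3]. The larger gain comes from choosing which cells to rewrite, as in write-efficient memories [15].

## VI. Conclusion

Max-norms turn inequalities about one cell into a converse for arbitrary multi-pass control of an array. They determine the capacity of every binary cell without hidden state, and of the hidden-state cells in Theorem 3.

Several questions remain. The example in Section III shows that iterated binning is not always optimal, and we do not know exactly which larger alphabets or hidden states preserve it. Our exact results limit the number of array-wide passes. They do not cover a per-cell write limit with asynchronous scheduling, or noisy reads by the controller. For the uniform channel with a hidden offset treated in [1], Theorem 4 exceeds the rate achieved there by at most $1+o(1)$ nats at large cost, but we have not determined its capacity.

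## Appendix

*Proof of Proposition 2.* Fix a distribution admitted in (4), and choose $\tilde R_t>I(U_t;A_{t-1}|U^{t-1})$. For each of $e^{nR}$ messages, independently generate a tree of depth $r$. A node at depth $t-1$ has $\lceil e^{n\tilde R_t}\rceil$ children. Each child carries a sequence $\mathbf U_t$, drawn symbol by symbol from $P_{U_t|U^{t-1}}$ given the sequences on the path above it.

*Encoding*: In pass $t$, choose a child for which $(\mathbf U^t,\mathbf A_{t-1})$ is jointly typical, and apply the prescribed stimuli. The children have not been examined before this pass. By the covering lemma [16], a suitable child exists with probability tending to one. The cells then move independently, so the law of large numbers makes $(\mathbf U^t,\mathbf A_t)$ typical, with a slightly larger tolerance. The same holds for $(\mathbf U^r,\mathbf Z)$.

*Decoding*: Find the unique message whose tree has a path jointly typical with $\mathbf Z$. The trees of the other messages are independent of $\mathbf Z$. For small enough tolerances, the union bound makes the error probability vanish whenever

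$$R+\sum_t\tilde R_t<I(U^r;Z).$$

Typicality keeps the expected cost within an arbitrarily small amount of its single-letter value. Any excess is removed by giving a small fraction of the cells the cheapest stimuli. ∎

## References

[1] R. Venkataramanan, S. Tatikonda, L. A. Lastras-Montaño and M. Franceschini, "Rewritable storage channels with hidden state," arXiv:1206.2491.

[2] S. I. Gelfand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, 1980.

[3] L. A. Lastras-Montaño, M. Franceschini, T. Mittelholzer and M. Sharma, "On the capacity of memoryless rewritable storage channels," *IEEE Trans. Inf. Theory*, 2014.

[4] C. Bunte and A. Lapidoth, "Computing the capacity of rewritable memories," *Proc. IEEE ISIT*, 2011.

[5] G. Kramer, "Information networks with in-block memory," arXiv:1206.5389.

[6] T. Weissman, "Capacity of channels with action-dependent states," *IEEE Trans. Inf. Theory*, vol. 56, pp. 5396–5411, 2010.

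[7] K. Kittichokechai, T. J. Oechtering and M. Skoglund, "Coding with action-dependent side information and additional reconstruction requirements," arXiv:1202.1484.

[8] M. Korenberg and U. Pereg, "Quantum action-dependent channels," arXiv:2510.09834.

[9] I. Molchanov, "Convex geometry of max-stable distributions," *Extremes*, 2008.

[10] M. Falk, *Multivariate Extreme Value Theory and D-Norms*. Springer, 2019.

[11] K. Bérczi, B. Gehér, A. Imolay, L. Lovász, B. Maga and T. Schwarcz, "Matroid products via submodular coupling," *Proc. ACM STOC*, 2025.

[12] J. Liu, T. A. Courtade, P. Cuff and S. Verdú, "Information-theoretic perspectives on Brascamp-Lieb inequality and its reverse," preprint, 2017.

[13] P. Balister, B. Bollobás, J. Lee and B. Narayanan, "Line percolation," arXiv:1403.6851.

[14] Z. Dvir, S. Kopparty, S. Saraf and M. Sudan, "Extensions to the method of multiplicities, with applications to Kakeya sets and mergers," *SIAM J. Comput.*, 2013.

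[15] R. Ahlswede and Z. Zhang, "Coding for write-efficient memory," *Inf. Comput.*, vol. 83, pp. 80–97, 1989.

[16] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.
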